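# A Dichotomy for Monotone Min-Max Partitioning on Induced-Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** The min-max partitioning problem with specified sinks and a monotone cost oracle is known to be solvable in polynomial time on trees. We determine how far the assumption of a tree can be relaxed when the number and positions of the sinks are arbitrary. On every graph class closed under vertex deletion and edge contraction, the problem either is solvable in polynomial time or requires exponentially many cost evaluations, even with randomization. The second case occurs exactly when the class contains arbitrarily large obstructions of one of three explicit kinds. For minor-closed classes the boundary consists of four families of graphs, two of which are families of cacti. The positive side is achieved by a single deterministic algorithm. On every connected graph, its running time is polynomial in the size of the graph and in the number of evaluations that any algorithm needs on that graph for the worst choice of sinks and costs.

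**Keywords:** Combinatorial optimization, partitioning problem, oracle complexity, lower bound, graph minor, dynamic programming

## 1. Introduction

This paper studies monotone min-max partitioning on graphs that may have cycles. We are given a connected graph $G=(V,E)$ with $n$ vertices, a set $S\subseteq V$ of $k$ sinks, and a monotone cost function $C$ on the vertex sets that contain exactly one sink. The task is to divide $V$ into connected parts, one for each sink, so that the most expensive part is as cheap as possible. The function $C$ is accessed through an oracle that takes time $\eta$ per evaluation.

Mamada, Uno, Makino and Fujishige [10] solved the problem on trees in $O(nk(n+\eta))$ time, following work of Becker and Perl [2] on trees without specified sinks. They also showed that it becomes NP-hard if monotonicity is dropped or if the maximum is replaced by the sum. Chen and Golin [5] later obtained $O(k^2\eta\log^2 n)$ time on trees under additional assumptions on the cost. We examine the remaining hypothesis of [10], that the graph is a tree.

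The results that we know beyond trees concern particular costs. For additive vertex weights, there are pseudo-polynomial algorithms on graphs of bounded treewidth [7] and, without specified sinks, a polynomial algorithm on cacti [4]. If the cost of a part is the weight of its boundary, which is not monotone, the problem is polynomial on trees [1] and NP-hard for treewidth two [9]. To our knowledge, no classification of graphs was known for general monotone costs.

Let $R(G)$ be the number of evaluations that a randomized algorithm needs to compute the optimal value on $G$, for the worst sink set and monotone $\{0,1\}$-valued cost. We introduce a combinatorial quantity $w(G)$ and prove the following.

1. For every connected $G$ we have $R(G)\ge w(G)/3$. A deterministic algorithm solves the problem for every monotone cost with at most $n^7w(G)^3$ evaluations and additional time polynomial in $n$ and $w(G)$.
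2. Let $\mu(G)$ be the largest order of a *theta*, a *flower* or a *necklace* in $G$, as defined in Section 3. Then
$$2^{\mu(G)}\le w(G)\le n^{O((\mu(G)+1)^6)}.$$
3. On a class closed under vertex deletion and edge contraction, the problem is polynomial if $\mu$ is bounded. Otherwise it needs $2^{\Omega(n)}$ evaluations for infinitely many $n$, and this remains true for exact optimization with monotone submodular costs. For minor-closed classes we list the four responsible families and also prove NP-hardness.

The boundary is delicate. On a chain of hexagons glued at opposite vertices the problem is polynomial, whereas on the corresponding chain of heptagons it needs exponentially many evaluations.

Our algorithm builds on the threshold recursion of [10]. It replaces rooted subtrees by connected sets with connected complement, in the spirit of dynamic programming over minimal separators [3]. The lower bounds use the standard device of hiding one set in an oracle, as in [8], and the encoding of satisfiability is adapted from [10]. The main work is the upper bound in item 2, which shows that there are no further obstructions.

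Section 2 defines the problem and $w(G)$, and Section 3 describes the obstructions. Section 4 gives the algorithm, and Section 5 bounds $w(G)$ in the absence of large obstructions. Section 6 derives the dichotomies, and Section 7 closes with open questions.

## 2. Min-max Graph Partitioning Problem

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices. A set $X\subseteq V$ is *connected* if it is nonempty and $G[X]$ is connected. The *components* of $X$ are the vertex sets of the components of $G[X]$. We write $N(X)$ for the set of vertices outside $X$ that have a neighbor in $X$. Two disjoint sets are *adjacent* if an edge joins them, and *separated* otherwise. Paths are often identified with their vertex sets.

A *shore* is a set $D$ such that both $D$ and $V\setminus D$ are connected. If $U$ is connected, then every component of $V\setminus U$ is a shore.

Let $S\subseteq V$ be a nonempty set of sinks. A cost function $C:\{W\subseteq V\mid |W\cap S|=1\}\to\mathbf R_+$ is *monotone* if $W\subseteq W'$ implies $C(W)\le C(W')$ on its domain. A partition of $X\subseteq V$ is *feasible* if each part is connected and contains exactly one sink. As in [10], put
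$$C^*(X)=\min_{\mathcal P}\ \max_{W\in\mathcal P}C(W),$$
where $\mathcal P$ ranges over the feasible partitions of $X$. We set $C^*(\emptyset)=0$, and $C^*(X)=+\infty$ if $X$ has no feasible partition. For disjoint sets we have
$$C^*(X\cup Y)\le\max\{C^*(X),C^*(Y)\},\tag{2.1}$$
with equality if $X$ and $Y$ are separated. The problem is to compute $C^*(V)$, which is finite because $G$ is connected.

Let $R(G)$ be the least $q$ with the following property. For every $S$ there is a randomized algorithm that, for every monotone $\{0,1\}$-valued $C$, makes at most $q$ evaluations and outputs $C^*(V)$ with probability at least $2/3$. For such costs, approximating $C^*(V)$ within any finite factor is the same as computing it.

Given $S$, a sink $s\in S$ and a monotone $\{0,1\}$-valued $C$, call a set $W$ *admissible* if
$$W\text{ is connected},\qquad W\cap S=\{s\},\qquad C^*(V\setminus W)=0.$$
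Admissibility does not depend on the costs of sets containing $s$. We define $w(G)$ as the largest number of inclusion-minimal admissible sets over all choices of $(S,s,C)$. Clearly $w(G)\ge1$.

**Lemma 2.1** *We have $R(G)\ge w(G)/3$.*

*Proof.* Choose $(S,s,C)$ attaining $w(G)$. Define $C_0$ by changing $C$ on the sets with sink $s$: such a set costs $1$ if it contains an admissible set, and $0$ otherwise. Then $C_0$ is monotone and its optimal value is $1$.

For a minimal admissible set $W$, obtain $C_W$ from $C_0$ by changing only the cost of $W$ to $0$. By minimality $C_W$ is monotone, and its optimal value is $0$. The runs of an algorithm on $C_0$ and $C_W$ agree until $W$ is evaluated. Hence a correct algorithm, run on $C_0$, evaluates $W$ with probability at least $1/3$. Summing over $W$ proves the lemma. □

**Lemma 2.2** *The graph $G$ has fewer than $n^3w(G)$ shores.*

*Proof.* Fix distinct vertices $s,s'$ and an integer $1\le j<n$. Let $S=\{s,s'\}$, and let $C(Y)$ be $0$ if $|Y|\le n-j$ and $1$ otherwise. The admissible sets are the shores of size at least $j$ that contain $s$ but not $s'$. Those of size exactly $j$ are minimal, so there are at most $w(G)$ of them. There are fewer than $n^3$ triples $(s,s',j)$. □

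## 3. Three Obstructions

An *ear* of a connected set $U$ is a path in $G-U$ that has at least three vertices and both ends in $N(U)$. An *obstruction of order* $t\ge1$ is one of the following.

- A **theta** consists of disjoint connected sets $U,U'$ and $2t$ vertices of $N(U)\cap N(U')$.
- A **flower** consists of a connected set $U$ and $t$ vertex-disjoint ears of $U$.
- A **necklace** consists of pairwise disjoint connected sets $U_0,\dots,U_t$, $A_1,\dots,A_t$, $B_1,\dots,B_t$ and vertices $g_i\in N(A_i)$, $h_i\in N(B_i)$, called *guards*, that satisfy the following conditions.

  (N1) Each of $A_i$ and $B_i$ is adjacent to both $U_{i-1}$ and $U_i$. The sets $A_i$ and $B_i$ may be adjacent. All other pairs of the $3t+1$ sets are separated.

  (N2) The guards lie outside the $3t+1$ sets, and the sets $\{g_i,h_i\}$ are pairwise disjoint. We allow $g_i=h_i$.

An obstruction contains one of every smaller positive order. Let $\mu(G)$ be the largest order of an obstruction in $G$, or $0$ if there is none. Thus $\mu(G)=0$ exactly when $G$ has no cycle of length at least four.

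Each obstruction forces $t$ independent binary choices on a single sink.

**Lemma 3.1** *If $G$ has an obstruction of order $t$, then there are $(S,s,C)$ and disjoint sets $A_1,B_1,\dots,A_t,B_t$ with the following properties.*

(a) *Every admissible set meets $A_i\cup B_i$ for every $i$.*

(b) *For every choice of one set from each pair $\{A_i,B_i\}$, some admissible set meets the $t$ chosen sets and none of the other $t$.*

*Proof.* Each sink $s'\ne s$ receives a *zone* $Z(s')$. A set $Y$ with sink $s'$ costs $0$ if $Y\subseteq Z(s')$ and there is no $i$ for which $Y$ meets both $A_i$ and $B_i$. Otherwise it costs $1$. Sets with sink $s$ cost $0$. This cost is monotone.

Every vertex outside the obstruction is made a sink whose zone is that vertex alone. The remaining sinks are as follows.

*Theta.* Let the $A_i$ and $B_i$ be the $2t$ common neighbors, regarded as singletons. Choose $s\in U$ and one sink in $U'$, with zone $U'\cup\bigcup_i(A_i\cup B_i)$.

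*Flower.* Choose $s\in U$. Make one interior vertex of the $i$th ear a sink, with that ear as its zone. Let $A_i$ and $B_i$ be the subpaths on its two sides.

*Necklace.* Choose $s\in U_0$ and make the guards sinks. Their zones are $A_i\cup\{g_i\}$ and $B_i\cup\{h_i\}$, or the union of these if $g_i=h_i$.

In the first two cases only one zone meets $A_i\cup B_i$, and a part of cost $0$ cannot meet both sets. This gives (a). In the third case no zone meets $U_t$, so an admissible set contains $U_t$. It lies within the $3t+1$ sets, since all other vertices are sinks. Hence (N1) gives (a).

For (b), assign to $s$ the chosen sets together with $U$, or with all the $U_i$ in the case of a necklace. Assign each remaining vertex to the sink in whose zone it lies. □

**Theorem 3.1** *For every connected graph $G$ we have $w(G)\ge2^{\mu(G)}$, and hence $R(G)\ge2^{\mu(G)}/3$.*

*Proof.* Each set in Lemma 3.1(b) contains a minimal admissible set, which by (a) meets the same $t$ chosen sets. These $2^t$ minimal sets are distinct. Now apply Lemma 2.1. □

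**Example.** Take vertices $u_0,\dots,u_r$ and join each pair $u_{i-1},u_i$ by two paths through new vertices. If the paths have two and three interior vertices, we obtain a chain of heptagons. The interiors of the longer paths are ears of the rest of the graph, so $\mu\ge r$.

If both paths have two interior vertices, we obtain a chain of hexagons, and then $\mu\le2$.

- There is no theta of order $2$, since there is no $K_{2,3}$ minor.
- An ear of $U$ lies on a hexagon that meets $U$, and it contains one of the two vertices $u_i$ of that hexagon. Since $U$ is connected, at most two vertices $u_i\notin U$ lie on hexagons meeting $U$. So there is no flower of order $3$.
- A necklace of order $3$ has a cycle through $U_1,A_2,U_2,B_2$ inside their union. Each of these four sets is connected and has a neighbor outside the union. The cycle would therefore have four vertices with neighbors off the cycle, but each hexagon has at most two.

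## 4. Monotone Min-max Graph Partitioning Algorithm

In this section $C$ is an arbitrary monotone cost, and comparing two cost values takes unit time. Let $\mathcal D$ consist of $V$ and all shores. For each $D\in\mathcal D$ fix a vertex $v_D\in D$, chosen to have a neighbor outside $D$ if $D\ne V$.

Fix $D\in\mathcal D$ and write $v=v_D$. Call a sink $s\in D$ *eligible* if $v\notin S\setminus\{s\}$. Call $K\subseteq D\setminus\{v\}$ a *region* if $D\setminus K$ is connected. Each component of a region is a region. It is also a shore, because the choice of $v$ makes $V\setminus K$ connected.

For an eligible $s$, a threshold $\lambda\in\mathbf R_+$ and a region $K$, let $\mathcal T(K)$ be the family of inclusion-minimal sets $X\subseteq K$ satisfying
$$(D\setminus K)\cup X\text{ is connected},\qquad X\cap S=K\cap\{s\},\qquad C^*(K\setminus X)\le\lambda.\tag{4.1}$$
Put
$$\mathcal M(D,s,\lambda)=\{X\cup\{v\}\mid X\in\mathcal T(D\setminus\{v\})\}.$$
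Let $\Lambda_D$ consist of $0$ and the finite values $C^*(K)$ for shores $K\subseteq D\setminus\{v\}$.

**Lemma 4.1** *With the convention $\min\emptyset=+\infty$, we have*
$$C^*(D)=\min\bigl\{\max\{C(W),\lambda\}\ \bigm|\ s\text{ eligible},\ \lambda\in\Lambda_D,\ W\in\mathcal M(D,s,\lambda)\bigr\}.\tag{4.2}$$

*Proof.* Each $W$ on the right is connected, has exactly one sink and satisfies $C^*(D\setminus W)\le\lambda$. So the left side is at most the right side.

Conversely, suppose that $C^*(D)$ is finite. Let $W_0$ be the part containing $v$ in an optimal partition of $D$, and let $s$ be its sink. Then $s$ is eligible and $D\setminus W_0$ is a region. By the equality case of (2.1), the value $\lambda=C^*(D\setminus W_0)$ belongs to $\Lambda_D$. The set $W_0$ contains some $W\in\mathcal M(D,s,\lambda)$, and monotonicity gives $\max\{C(W),\lambda\}\le C^*(D)$. □

**Lemma 4.2** *We have $\mathcal T(\emptyset)=\{\emptyset\}$, and the following hold for a nonempty region $K$.*

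(a) *If $K$ has components $K_1,\dots,K_r$, then $\mathcal T(K)$ consists of all unions $X_1\cup\dots\cup X_r$ with $X_j\in\mathcal T(K_j)$.*

(b) *Let $K$ be connected. If $s\notin K$ and $C^*(K)\le\lambda$, then $\mathcal T(K)=\{\emptyset\}$. Otherwise $\mathcal T(K)$ consists of the minimal sets of the form $X\cup\{x\}$, where*
$$x\in K\cap N(D\setminus K),\qquad x\notin S\setminus\{s\},\qquad X\in\mathcal T(K\setminus\{x\}).$$

*Proof.* The first condition in (4.1) says that every component of $X$ is adjacent to $D\setminus K$. Thus all three conditions split over the components of $K$, which gives (a).

In (b), the empty set satisfies (4.1) exactly in the first case. A nonempty set satisfying (4.1) contains a vertex $x$ of the stated kind. For such an $x$, the set $K\setminus\{x\}$ is a region. Moreover, $X\subseteq K\setminus\{x\}$ satisfies (4.1) for $K\setminus\{x\}$ if and only if $X\cup\{x\}$ satisfies it for $K$. □

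The next lemma shows that a large table would itself yield a hard instance on $G$.

**Lemma 4.3** *For every region $K$ we have $|\mathcal T(K)|\le w(G)$.*

*Proof.* Take the new sink set
$$S'=\{v\}\cup(V\setminus D)\cup\bigl((S\cap K)\setminus\{s\}\bigr),$$
with distinguished sink $v$. Give a set $Y$ with $|Y\cap S'|=1$ cost $0$ if it is a singleton in $V\setminus D$, or if $Y\subseteq K\setminus\{s\}$ and $C(Y)\le\lambda$. Give it cost $1$ otherwise. This cost is monotone, and its admissible sets are exactly the sets $(D\setminus K)\cup X$ with $X$ satisfying (4.1). □

**Algorithm SHORE-DP**

**Step 1:** List the components of $V\setminus\{x\}$ for every $x\in V$. Whenever a new set $K$ is listed, also list the components of $K\setminus\{x\}$ for every $x\in N(V\setminus K)$. Finally add $V$ to the list.

**Step 2:** For each listed set $D$, in increasing order of size:

- (2-1) For each eligible $s$ and each $\lambda\in\Lambda_D$, use Lemma 4.2 to compute $\mathcal T(K)$ for the connected regions $K$ in increasing order of size, and then $\mathcal M(D,s,\lambda)$.
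- (2-2) Compute $C^*(D)$ by (4.2).

**Step 3:** Return $C^*(V)$.

**Theorem 4.1** *For every connected $G$, every $S$ and every monotone $C$, Algorithm SHORE-DP computes $C^*(V)$ with at most $n^7w(G)^3$ evaluations and additional time polynomial in $n$ and $w(G)$.*

*Proof.* Every set listed in Step 1, other than $V$, is a shore. To see that each shore $K^*$ is listed, take a minimal listed shore $K\supseteq K^*$. One exists, since Step 1 starts with some $x\notin K^*$. If $K\ne K^*$, the connectivity of $V\setminus K^*$ gives a vertex $x\in K\setminus K^*$ adjacent to $V\setminus K$. A component of $K\setminus\{x\}$ then contradicts minimality. So the list is $\mathcal D$.

Correctness follows from Lemmas 4.1 and 4.2, because all values of $C^*$ needed for $D$ belong to smaller shores.

By Lemma 2.2, both $|\mathcal D|$ and $|\Lambda_D|$ are at most $n^3w(G)$. Hence there are at most $n^7w(G)^2$ triples $(D,s,\lambda)$, and by Lemma 4.3 each causes at most $w(G)$ evaluations. For each triple there are at most $n^3w(G)$ connected regions. For each of these, Lemma 4.2(b) selects the minimal members among at most $nw(G)$ sets, again by Lemma 4.3. This proves the time bound. □

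Storing the minimizers in (4.2) yields an optimal partition. The algorithm does not need to know $w(G)$ or $\mu(G)$. Together with Lemma 2.1 we obtain the following.

**Corollary 4.4** *On every connected graph $G$, Algorithm SHORE-DP makes at most $27n^7R(G)^3$ evaluations and runs in time polynomial in $n$, $R(G)$ and $\eta$.*

## 5. Graphs without Large Obstructions

We now bound $w(G)$ by showing that each minimal admissible set is determined by a short list of shores. Put
$$t=\mu(G)+1,\qquad \beta=15t,\qquad m=3t(t-1)\beta^2.$$
Then $G$ has no obstruction of order $t$.

**Lemma 5.1**

(a) *For every shore $D$, both $N(D)$ and $N(V\setminus D)$ have at most $\beta$ vertices. In particular, there are at most $n^{\beta+1}$ shores.*

(b) *For every connected set $U$, at most $(t-1)\beta$ vertices are ends of ears of $U$.*

*Proof.* (a) By symmetry it suffices to bound $X=N(U)$, where $U=V\setminus D$. Assume $|X|\ge3$, and take a minimal tree in $G[D]$ containing $X$. Its $\ell$ leaves lie in $X$, and its other vertices form a connected set. Since there is no theta of order $t$, we have $\ell<2t$.

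The tree has at most $\ell-2$ vertices of degree at least three. Its vertices of degree two form at most $2\ell-3$ paths. If one of these paths contains $j$ vertices of $X$, it contains $\lfloor j/3\rfloor$ disjoint ears of $U$. Since there is no flower of order $t$,
$$|X|\le\ell+(\ell-2)+3(t-1)+2(2\ell-3)<15t.$$
A shore $D$ is a component of $V\setminus N(D)$, so it is determined by $N(D)$ and one of its own vertices.

(b) At most $t-1$ components of $V\setminus U$ contain an ear of $U$. Each is a shore, and by (a) contains at most $\beta$ vertices of $N(U)$. □

We shall use the following observation several times.

**(F)** *Let $X$ be connected and let $\mathcal F$ be a family of pairwise separated sets. If $X\setminus\bigcup\mathcal F$ is connected, then so is $X\setminus\bigcup\mathcal F'$ for every $\mathcal F'\subseteq\mathcal F$.*

Indeed, for $F\in\mathcal F$, every component of $X\cap F$ has a neighbor in $X\setminus F$, and this neighbor lies in no member of $\mathcal F$.

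Fix $(S,s,C)$ attaining $w(G)$. Call $X$ *good* if $C^*(X)=0$. Let $V_0$ be the component containing $s$ of $V\setminus(S\setminus\{s\})$. Every admissible set lies in $V_0$.

A *packing* is a family $\mathcal Q$ of pairwise separated, connected, good subsets of $V\setminus\{s\}$ such that

- $N(Q)\subseteq V_0$ for every $Q\in\mathcal Q$, and
- the set $V_{\mathcal Q}=V_0\setminus\bigcup\mathcal Q$ is connected.

By (F), every subfamily of a packing is a packing. Call $Q$ a *pocket* if $\{Q\}$ is a packing.

A pocket contains a sink other than $s$, so it is not contained in $V_0$. Every pocket $Q$ is also a shore. Indeed, each component of $V\setminus V_0$ avoids $N(Q)$, so it is either contained in $Q$ or separated from $Q$. In the latter case it is adjacent to the connected set $V_0\setminus Q$.

Now fix a minimal admissible set $W$, and let $\mathcal K$ be the family of components of $V\setminus W$. This is a packing with $V_{\mathcal K}=W$. Call a pocket a *witness* if it meets $W$. If there were no witnesses, $V\setminus W$ would simply be the union of all pockets. The next two lemmas limit how far this can fail.

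**Lemma 5.2** *Let $Q$ be a witness, and let $U$ be connected with $s\in U\subseteq W\setminus Q$. Then every vertex $a\in Q\cap W\cap N(U)$ is an end of an ear of $U$.*

*Proof.* We first find an edge $xy$ with $x\in Q$ and $y\notin Q\cup U$ such that $x\ne a$ or $y\notin N(U)$.

If some $K\in\mathcal K$ meets $Q$ without being contained in it, choose an edge $xy$ inside $K$ with $x\in Q$ and $y\notin Q$. Both ends are outside $W$, so $x\ne a$ and $y\notin U$.

Otherwise, the complement of $W\setminus Q$ is the disjoint union of $Q$ and some members of $\mathcal K$. It is good by (2.1). The minimality of $W$ therefore implies that $W\setminus Q$ is disconnected. Take a component of $W\setminus Q$ that does not contain $U$. Since $W$ is connected, this component has a vertex $y$ adjacent to some $x\in Q$, and $y\notin U\cup N(U)$.

In both cases $y\in N(Q)$, so $y$ lies in the connected set $V_0\setminus Q$, which contains $U$. Go from $a$ to $x$ inside $Q$, cross to $y$, and follow a shortest path in $V_0\setminus Q$ from $y$ to $U$, omitting its last vertex. The resulting path has at least three vertices and is an ear of $U$. □

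**Lemma 5.3** *A packing consisting of witnesses has at most $m$ members.*

*Proof.* Let $\mathcal Q$ be such a packing. If two distinct nonadjacent vertices of $Q\in\mathcal Q$ both have neighbors outside $Q$, then a path between them in $Q$ is an ear of $V_{\mathcal Q}$. This happens for at most $t-1$ members. Discard those members, and keep the name $\mathcal Q$ for the rest. For each remaining $Q$ we have
$$X\cap Q\text{ is connected whenever }X\text{ is connected, contains }s\text{ and meets }Q,\tag{5.1}$$
because each component of $X\cap Q$ has a vertex with a neighbor outside $Q$.

Put $p=t(2\beta+1)$. Since $(t-1)+(p-1)(t-1)\beta\le m$, it suffices to show that $|\mathcal Q|\le(p-1)(t-1)\beta$. We suppose otherwise and construct a necklace of order $t$.

*An induced path.* Define the *level* of $x\in W$ as the least number of members of $\mathcal Q$ met by a path from $s$ to $x$ in $G[W]$. The set $W_j$ of vertices of level at most $j$ is connected and contains $s$.

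By (5.1), all vertices of $Q\cap W$ have the same level $j\ge1$, which we call the level of $Q$. Then $Q$ is disjoint from $W_{j-1}$. On a path attaining this level, the first vertex in $Q$ belongs to $N(W_{j-1})$. By Lemmas 5.2 and 5.1(b), at most $(t-1)\beta$ members have any given level. So some member has level at least $p$.

Choose a path in $G[W]$ from $s$ to this member that meets as few members as possible and, subject to that, is shortest. The path is induced. By (5.1), each member that it meets intersects it in a subpath. Let $Q_1,Q_2,\dots$ be these members in order, and let $P$ be the part of the path preceding $Q_p$. Thus $P$ is the concatenation
$$\Sigma_1,\ P\cap Q_1,\ \Sigma_2,\ \dots,\ P\cap Q_{p-1},\ \Sigma_p.$$
The *segments* $\Sigma_j$ are nonempty, because the members of $\mathcal Q$ are separated and avoid $s$. Their union is $P\cap V_{\mathcal Q}$. Moreover,
$$\text{no path in }W\cap V_{\mathcal Q}\text{ joins two different segments},\tag{5.2}$$
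since such a path would give a route meeting fewer members.

*The sets of the necklace.* Divide the segments into $t$ groups of $2\beta+1$ consecutive segments. Let $P_i$ be the smallest subpath of $P$ containing the $i$th group. The $P_i$ are pairwise disjoint.

At most two components of $V\setminus P_i$ meet $P$. They are shores, so together they have at most $2\beta$ neighbors. Hence some segment $\Sigma\subseteq P_i$ is adjacent to neither of them.

Take a shortest path in the connected set $V_{\mathcal Q}$ from $\Sigma$ to the union of the other segments of $P$. Let $x_i\in\Sigma$ and $y_i$ be its ends, and let $B_i$ be its interior. Then $B_i\cap P=\emptyset$. By (5.2) we have $B_i\not\subseteq W$, and in particular $B_i\neq\emptyset$.

Let $L_i$ be the component of $V\setminus P_i$ containing $B_i$. It is adjacent to $\Sigma$, so it does not meet $P$. Consequently,
$$L_i\text{ is a component of }V\setminus P,\qquad \emptyset\ne N(L_i)\subseteq P_i.\tag{5.3}$$
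It follows that $y_i\in P_i$ and that $L_1,\dots,L_t$ are pairwise separated.

Let $A_i$ be the part of $P$ strictly between $x_i$ and $y_i$. Since these vertices lie in different segments, $A_i$ contains $P\cap Q^i$ for some $Q^i\in\{Q_1,\dots,Q_{p-1}\}$. Let $U_0,\dots,U_t$ be the components of $P\setminus\bigcup_iA_i$, in order. Then $P_i\subseteq U_{i-1}\cup A_i\cup U_i$. As $P$ is induced, (5.3) gives (N1).

*The guards.* The set $Q^i$ is connected and is not contained in $V_0\supseteq P$. So some $g_i\in Q^i\setminus P$ is adjacent to $P\cap Q^i\subseteq A_i$. This vertex lies in no $B_j$, because $B_j\subseteq V_{\mathcal Q}$.

The set $B_i$ meets some $K\in\mathcal K$. This $K$ is connected and is not contained in $V_0\supseteq B_i$. So some $h_i\in K\setminus B_i$ is adjacent to $B_i$. Since $h_i\notin W\supseteq P$, we have $h_i\in L_i\setminus B_i$.

Thus all guards lie outside the $3t+1$ sets. The $g_i$ are distinct because the $Q^i$ are disjoint, and the $h_i$ are distinct because the $L_i$ are disjoint. For $i\ne j$ we have $g_i\ne h_j$, since $g_i$ has a neighbor in $P_i$ and, by (5.3), no vertex of $L_j$ does. Hence (N2) holds, and we have a necklace of order $t$, a contradiction. □

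Given a packing $\mathcal Q$, call a pocket $X$ *free* for $\mathcal Q$ if either

- $X$ is a proper subset of a member of $\mathcal Q$, or
- $X\notin\mathcal Q$ and $\mathcal Q\cup\{X\}$ is a packing.

This notion does not refer to $W$.

**Lemma 5.4** *There is a packing $\mathcal Q$ with at most $m$ members such that every pocket free for $\mathcal Q$ is disjoint from $W$, and all but at most $2m\beta$ members of $\mathcal K$ are free for $\mathcal Q$.*

*Proof.* Let $\mathcal Q$ be maximal among the packings that consist of inclusion-minimal witnesses. By Lemma 5.3 we have $|\mathcal Q|\le m$.

A pocket properly contained in a member of $\mathcal Q$ is not a witness. Suppose that $X\notin\mathcal Q$ is a witness and $\mathcal Q\cup\{X\}$ is a packing. Choose a minimal witness $X'\subseteq X$. Apply (F) to the connected set $V_0\setminus X'$ and the family $\mathcal Q\cup\{X\setminus X'\}$. It shows that $V_{\mathcal Q}\setminus X'$ is connected. Hence $\mathcal Q\cup\{X'\}$ is a packing, contrary to maximality. This proves the first assertion.

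If $\mathcal Q$ is empty, every pocket is free. Assume otherwise, and put $Z=N(\bigcup\mathcal Q)\subseteq V_{\mathcal Q}$. By Lemma 5.1(a) we have $|Z|\le m\beta$, so at most $m\beta$ members of $\mathcal K$ meet $Z$. Every other member of $\mathcal K$ is either contained in some $Q\in\mathcal Q$ or separated from $\bigcup\mathcal Q$. In the first case it is free, since $Q$ meets $W$ and the containment is therefore proper. Let $\mathcal K'$ consist of the members of the second kind.

For every $\mathcal L\subseteq\mathcal K'$, the set $V_0\setminus\bigcup\mathcal L$ is connected. It contains $W$, so it meets $\bigcup\mathcal Q$. Hence every component of $V_{\mathcal Q}\setminus\bigcup\mathcal L$ meets $Z$, and these components induce a partition of $Z$.

Start with $\mathcal L=\mathcal K'$. If there are at least two components, take a shortest path in $V_{\mathcal Q}$ joining two of them. Its interior lies in $\bigcup\mathcal L$, and hence in a single member of $\mathcal L$. Removing this member from $\mathcal L$ makes the partition of $Z$ strictly coarser. After fewer than $m\beta$ removals, $V_{\mathcal Q}\setminus\bigcup\mathcal L$ is connected. By (F), $V_{\mathcal Q}\setminus K$ is then connected for every remaining $K\in\mathcal L$, so all these sets are free. □

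**Theorem 5.1** *For every connected graph $G$ we have $w(G)\le n^{O((\mu(G)+1)^6)}$, with an absolute constant in the exponent.*

*Proof.* By Lemma 5.4, $V\setminus W$ is the union of all pockets free for $\mathcal Q$ and at most $2m\beta$ further pockets. Thus $W$ is determined by one list of at most $m$ shores and another of at most $2m\beta$ shores. By Lemma 5.1(a),
$$w(G)\le\bigl(n^{\beta+1}+1\bigr)^{m(2\beta+1)}.$$
Since $\beta=O(t)$ and $m=O(t^4)$, the theorem follows. □

If $\mu(G)=0$, then $m=0$ and the displayed bound is $1$. Together with Theorem 3.1, this shows that $w(G)=1$ exactly when every block of $G$ is an edge or a triangle. These are therefore precisely the graphs on which the minimal part is always unique, which is the property behind the tree algorithm of [10].

## 6. Partitioning Problems on Graph Classes

A class of graphs is *induced-minor-closed* if it is closed under vertex deletion and edge contraction. The problem on a class refers to its connected members, with arbitrary sink sets.

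**Theorem 6.1** *Let $\mathcal G$ be an induced-minor-closed class.*

(a) *If $\mu$ is bounded on the connected members of $\mathcal G$, then Algorithm SHORE-DP solves the monotone min-max partitioning problem on $\mathcal G$ in time polynomial in $n$ and $\eta$.*

(b) *Otherwise, for infinitely many $n$, the class contains a connected $n$-vertex graph $G$ with $R(G)\ge2^{(n-1)/5}/3$.*

*Proof.* Part (a) follows from Theorems 4.1 and 5.1.

For (b), take a member of $\mathcal G$ with an obstruction of order $t$. Delete the vertices outside the obstruction. Contract each of the sets $U,U',U_i,A_i,B_i$ in its definition to a vertex, and shorten each ear to three vertices. The result is a connected member of $\mathcal G$ with an obstruction of order $t$, and it has between $2t$ and $5t+1$ vertices. Apply Theorem 3.1 and let $t$ grow. □

For minor-closed classes the criterion involves four families, indexed by $t\ge1$.

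- $K_{2,2t}$ is the complete bipartite graph.
- $F_t$ consists of $t$ cycles of length four that share one vertex and are otherwise disjoint.
- $N_t$ consists of the cycles $u_{i-1}a_iu_ib_i$ for $i=1,\dots,t$, with a pendant vertex $g_i$ at each $a_i$ and a pendant vertex $h_i$ at each $b_i$.
- $N'_t$ is obtained from $N_t$ by identifying $g_i$ with $h_i$ for each $i$.

The graphs $F_t$ and $N_t$ are cacti.

**Theorem 6.2** *Let $\mathcal G$ be a minor-closed class. If $\mathcal G$ omits at least one graph from each of the four families, then the problem is solvable on $\mathcal G$ in time polynomial in $n$ and $\eta$. Otherwise the lower bound of Theorem 6.1(b) holds, and the problem on $\mathcal G$ is NP-hard for monotone $\{0,1\}$-valued costs given by Boolean circuits.*

*Proof.* A theta or a flower of order $t$ gives a $K_{2,2t}$ or an $F_t$ minor, respectively. In a necklace of order $2t$, there are $t$ indices with $g_i\ne h_i$ or $t$ indices with $g_i=h_i$. For each of the other $t$ indices, contract $U_{i-1}\cup A_i\cup U_i$ and delete $B_i$ and the guards. This yields an $N_t$ or an $N'_t$ minor.

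Each family is increasing in the minor order. So in the first case $\mathcal G$ omits all four graphs with some common index $t$. Then $\mu<2t$ on $\mathcal G$, and Theorem 6.1(a) applies.

In the second case $\mathcal G$ contains a whole family. Its $t$th member has an evident obstruction of order $t$, so Theorem 6.1(b) applies.

For NP-hardness we reduce from SAT [6]. Given a formula $\varphi$ with $t$ variables, take the instance of Lemma 3.1 on the $t$th member. Redefine the cost of a set $W$ with sink $s$ to be $0$ in the following two cases, and $1$ otherwise:

- $W$ misses $A_i\cup B_i$ for some $i$;
- $W$ meets exactly one of $A_i,B_i$ for every $i$, and $\varphi$ is satisfied by making the $i$th variable true exactly when $W$ meets $A_i$.

The sets of cost $0$ are closed under taking subsets containing $s$, so the cost is monotone. It is computed by a circuit constructible in polynomial time. By Lemma 3.1, $C^*(V)=0$ if and only if $\varphi$ is satisfiable. □

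Finally, submodularity does not move the boundary.

**Theorem 6.3** *In the situation of Theorem 6.1(b), the same number of evaluations is needed to compute $C^*(V)$ exactly when the cost at each sink is the restriction of a real-valued monotone submodular function on $2^V$.*

*Proof.* Use the sinks, zones and sets of Lemma 3.1. Let $I(Y)$ be the collection of those sets among $A_1,B_1,\dots,A_t,B_t$ that $Y$ meets. For a set $Y$ with sink $s'\ne s$, put
$$C(Y)=\alpha|I(Y)|+t\,|Y\setminus Z(s')|,$$
where $\alpha=t/(t+1)$ for a theta and $\alpha=t/2$ otherwise. This function is monotone and submodular. It is less than $t$ exactly when $Y$ lies in its zone and meets at most $t$ of the sets for a theta, or at most one in the other cases.

As in Lemma 3.1, if all other parts cost less than $t$, then the part $W$ of $s$ has $|I(W)|\ge t$. Moreover, each of the $2^t$ choices $J$ in Lemma 3.1(b) occurs as $I(W)$ in such a partition.

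At the sink $s$, consider the costs $f_0(I(W))$ and $f_J(I(W))$. Here $f_0(I)=\min\{|I|,t\}$, and $f_J$ differs from $f_0$ only in that $f_J(J)=t-\frac12$. The function $f_J$ is monotone. The submodular inequality
$$f_J(I\cup\{a\})+f_J(I\cup\{b\})\ge f_J(I)+f_J(I\cup\{a,b\})$$
for distinct $a,b\notin I$ could fail only if $J$ appears on the left, and then it reads $2t-\frac12\ge2t-1$. So $f_J$ is submodular. Composition with $W\mapsto I(W)$ preserves monotone submodularity.

The optimal value is at least $t$ under $f_0$ and less than $t$ under every $f_J$. One evaluation distinguishes $f_0$ from at most one $f_J$. The argument of Lemma 2.1 therefore gives the lower bound $2^t/3$. □

## 7. Concluding Remarks

We have identified the induced-minor-closed classes to which the polynomial-time theorem of [10] extends, and proved exponential oracle lower bounds on all the others. One algorithm is optimal up to a polynomial on every connected graph.

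Our bounds take the worst case over the sink set, and the hard instances may use linearly many sinks. A classification of pairs $(G,S)$ remains open, as does the best exponent in Theorem 5.1. The results also do not classify the evacuation problem of [10] on graphs with cycles. There, adding a vertex to a part can open a faster route, so the completion time need not be monotone.
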